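# The Optimal Radius of (Wasserstein) Robust Optimization with Markov Chain Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust optimization certifies the true loss once its radius is large enough. We ask how large the radius must be when the data form a Markov chain, for every Wasserstein order $p\in[1,\infty]$. For random-walk Metropolis chains on a $d$-dimensional cube, we determine the optimal radius up to constants that do not depend on the step distribution, the sample size $n$ or the confidence level. The answer differs from the independent-data radius evaluated at the effective sample size. With small steps, the square-root rate persists up to the order $2d/(d-4)$, whereas for independent data it ends at $2d/(d-2)$. From the order $2d/(d-4)$ on, a relaxation time as long as $n^{2/d}$ costs only a constant factor, while thinning such a chain costs a power of $n$. The proofs rest on a description of the radius for arbitrary sampling distributions, which replaces a transport inequality for the joint law by a condition on its average marginal.

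## 1 Introduction

Let $X_1,\dots,X_n$ be a sample in a closed set $\mathscr X\subset(\mathbb R^d,\|\cdot\|)$, with joint law $\mu$ and empirical distribution $P_n$. The true distribution is $P=\mathbb E[P_n]$, and the true loss of $f:\mathscr X\to\mathbb R$ is $Pf=\int f\,dP$. *Robust optimization* of order $p\in[1,\infty]$ evaluates $f$ by

$$\mathcal L^{\sf ro}_{n,p}(f;\varrho)=\sup_{x_1,\dots,x_n\in\mathscr X}\Big\{\frac1n\sum_{i=1}^n f(x_i):\Big(\frac1n\sum_{i=1}^n\|x_i-X_i\|^p\Big)^{1/p}\le\varrho\Big\},\tag{RO}$$

and *Wasserstein robust optimization* evaluates it by

$$\mathcal L^{\sf wo}_{n,p}(f;\varrho)=\sup\{Qf:\mathcal W_p(Q,P_n)\le\varrho\}.\tag{WO}$$

For $p=\infty$, both are the objective of adversarial training. Define the *optimal radius* at confidence $1-e^{-t}$ as

$$\varrho^*_{n,p}(t)=\inf\Big\{\varrho>0:\ \mu\{\mathcal L^{\sf wo}_{n,p}(f;\varrho)<Pf\}\le e^{-t}\text{ for each bounded Lipschitz }f\Big\}.$$

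An and Gao [1] obtain guarantees for dependent data by assuming that $\mu$ satisfies a transport inequality $T_p(\tau_n)$. Their stochastic results cover $p\le2$, and their Markov chain example has $p=1$. This leaves two questions.

(i) Which property of the sampling distribution determines the optimal radius?

(ii) For a Markov chain, is the optimal radius that of an independent sample of the same effective size?

We show that the radius is governed by how far the average marginal can move when the sample is conditioned on an event. We then compute the radius for Metropolis chains, and find that the answer to (ii) is negative once $p>2d/(d-2)$. The table gives the result for $d\ge5$, fixed confidence and effective sample size $m$.

| Sample | Order of the optimal radius | Largest $p$ with radius $m^{-1/2}$ |
|---|---|---|
| Independent points | $m^{-\min\{\frac12,\frac{1+d/p}{d}\}}$ | $2d/(d-2)$ |
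| Small steps with tail index $\alpha\in(0,2)$ | $m^{-\min\{\frac12,\frac{1+d/p}{d-\alpha}\}}$ | $2d/(d-2-\alpha)$ |
| Small bounded steps | $m^{-\min\{\frac12,\frac{1+d/p}{d-2}\}}$ | $2d/(d-4)$ |

### Related Literature

*Independent data.* The radius proposed in [17] makes the Wasserstein ball contain $P$. Much smaller radii suffice asymptotically [4], and in finite samples up to a remainder [8]. Bounds without remainder were proved in [2, 14] under compactness and nondegeneracy assumptions on the losses.

*Dependent data.* The closest work is [1]. Its assumption implies a bound on the quantity we study (Remark 1), but fails for the basic Metropolis chain when $p>d/(d-1)$ (Remark 2). Robustness bounds for Markov data based on covering the sample space appear in [21]. Other work changes the ambiguity set, using conditional relative entropy on a finite state space [16] or a metric tailored to the loss [7]. We know of no earlier matching upper and lower bounds on the Wasserstein radius for slowly mixing chains.

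*Occupation measures.* For a diffusion on a compact manifold of dimension $d\ge5$, run for time $m$, the $\mathcal W_2$ distance from the occupation measure to equilibrium has order $m^{-1/(d-2)}$ [20]; see also [13]. The effective dimension $d-2$ is familiar from that work. Certifying a loss requires less than containing $P$, which accounts for the extra factor $1+d/p$ in our exponents.

*Techniques.* Conditioning on an event is Marton's method [18]. The link between transport costs, Dirichlet forms and deviations of time averages for a fixed dual pair is due to [11], building on [5]. Proposition 3 is a discrete-time relative of the entropy estimate in [12]. We also use the spectral profile [10], the truncation method of [3], and the comparison between Wasserstein and negative Sobolev norms [15, 19].

## 2 Preliminaries

**Notations** Let $q$ be the conjugate of $p$. Define $s\in[2,\infty)$ and its conjugate $s'$ by

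$$\frac1s=\min\Big\{\frac12,\ \frac1p+\frac1d\Big\}.$$

The norm of $L^r(P)$ is $\|\cdot\|_r$, and $H$ denotes relative entropy. Losses are Borel and $P$-integrable. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on $d$, $p$, the norm and the number $\beta$ below. The symbol $\asymp$ means equality up to such constants.

**Markov chains** Section 3 needs no assumption on $\mu$. Later sections use the following two.

**Assumption 1.** *The sample consists of consecutive states of a stationary Markov chain with kernel $K$ and invariant law $P$.*

**Assumption 2.** *$\mathscr X=[0,1]^d$, and $P$ has a measurable density $\pi$ with $1/\beta\le\pi\le\beta$ on $\mathscr X$.*

Assumption 1 does not require reversibility. Define the Dirichlet form and the spectral profile by

$$\mathcal D(g)=\mathbb E\big[(g(X_1)-g(X_2))^2\big],\qquad \Lambda(v)=\inf\Big\{\frac{\mathcal D(g)}{\|g\|_2^2}:g\ge0\text{ bounded},\ 0<P(g>0)\le v\Big\}.$$

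The function $\Lambda$ is nonincreasing. It measures how quickly the chain leaves sets of mass $v$.

## 3 Robustness and the Shift of the Average Marginal

For an event $A$ of positive probability, let $P^A=\mathbb E[P_n\mid A]$. This is the conditional law of a uniformly chosen sample point. Define the *marginal shift*

$$\Psi(t)=\sup\{\mathcal W_p(P^A,P):\mu(A)\ge e^{-t}\}.$$

**Proposition 1.** *Let $p\in[1,\infty]$ and $t,\eta,r>0$, with $\Psi(t)\le r$. Every loss $f$ satisfies*

$$\mu\big\{\mathcal L^{\sf wo}_{n,p}(f;(1+\eta)r)<Pf\big\}\le\Big(4+\frac{\log2+t/p}{\log(1+\eta)}\Big)e^{-t}.$$

*In particular, for $t\ge1$, any positive radius $\varrho\ge2\Psi(4t)$ fails with probability at most $e^{-t}$.*

**Proposition 2.** *For $p<\infty$ and $t>0$,*

$$\Psi(t)^p\le\int_0^\infty\varrho^*_{n,p}(t+y)^p\,e^{-y}\,dy.$$

These two results answer question (i). For example, when $p<\infty$, the bound $\varrho^*_{n,p}(t)=O(\sqrt{t/n})$ holds uniformly in $t\ge1$ if and only if the same bound holds for $\Psi(t)$. The main step in Proposition 1 confines the random dual multiplier of (WO) to $O(1+t)$ scales, without any regularity of the loss.

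**Remark 1.** *Suppose that $\mu$ satisfies $T_p(\tau_n)$ for the $\ell_p$ product metric, as in [1]. Couple $\mu(\cdot\mid A)$ optimally with $\mu$ and select a uniform coordinate. This gives $\Psi(t)\le n^{-1/p}\sqrt{\tau_nt}$, which is the scale of the radius in [1].*

## 4 Bounds on the Marginal Shift for Markov Chains

We bound $\Psi$ in three steps. First, conditioning produces an average marginal of small Dirichlet energy.

**Proposition 3.** *Under Assumption 1, let $\mu(A)\ge e^{-t}$ and $u=dP^A/dP$. Then*

$$\mathcal D(\sqrt u)\le\frac{4t+2}{n}.$$

Next, small energy forces the density to be close to one. Set $\Phi(z)=\min\{|z|^s,|z|\}$ and

$$\Gamma(t)=\sup_{0<v\le1/2}v^{1/s}\min\Big\{1,\sqrt{\frac{t}{nv\Lambda(v)}}\Big\}.\tag{1}$$

**Proposition 4.** *Under Assumptions 1 and 2, let $u$ be a bounded probability density with respect to $P$. If $\mathcal D(\sqrt u)\le6t/n$, then $P\Phi(u-1)\le C\,\Gamma(t)^s$.*

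Finally, this notion of closeness controls the transport cost.

**Proposition 5.** *Under Assumption 2, for every $p\in[1,\infty]$ and every probability density $u$ with respect to $P$,*

$$\mathcal W_p(uP,P)\le C\big(P\Phi(u-1)\big)^{1/s}.$$

None of these steps loses a logarithm, even at the critical orders.

## 5 Optimal Radii for (Wasserstein) Robust Optimization

### 5.1 General Markov Chains

**Theorem 1.** *Let $p\in[1,\infty]$ and $t\ge1$, and let Assumptions 1 and 2 hold. For each loss $f$, with probability at least $1-e^{-t}$,*

$$Pf\le\mathcal L^{\sf wo}_{n,p}(f;C\Gamma(t)).$$

*Moreover, let $\{f_\theta\}_{\theta\in\Theta}$ have oscillation at most $M$ and satisfy $|f_\theta-f_{\theta'}|\le\kappa\|\theta-\theta'\|_\Theta$. Let $N$ be the $1/n$-covering number of $\Theta$, and set $\varrho_n=C\Gamma(t+\log N)$. With probability at least $1-e^{-t}$, simultaneously for all $\theta$,*

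$$Pf_\theta\le\mathcal L^{\sf wo}_{n,p}(f_\theta;\varrho_n)+\frac{2\kappa}n\le\mathcal L^{\sf ro}_{n,p}(f_\theta;\varrho_n)+\frac{2\kappa+M}n.$$

If a reversible chain has spectral gap $\gamma$, then $\Lambda\ge\gamma$ on $(0,1/2]$, and so $\Gamma(t)\le(t/(\gamma n))^{1/s}$. This is the bound suggested by the effective sample size $\gamma n$. Formula (1) can be much smaller, because a chain may leave small sets long before it mixes.

### 5.2 Metropolis Chains

Let $\Delta\ge0$ be a random step size that is not identically zero, and let $U$ be independent and uniform on the unit ball. From $x$, the *Metropolis chain* proposes $y=x+\Delta U$ and accepts with probability $1\wedge\pi(y)/\pi(x)$, where $\pi=0$ outside the cube. Every radially nonincreasing proposal density has this form, including the Gaussian for the Euclidean norm. Define

$$\varphi(R)=\mathbb E\Big[\Big(1\wedge\frac\Delta R\Big)^2(1\vee\Delta)^{-d}\Big],\qquad r_n(t)=\sup_{0<R\le1}R^{1+d/p}\min\Big\{1,\sqrt{\frac{t}{nR^d\varphi(R)}}\Big\}.\tag{2}$$

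**Theorem 2.** *Let $p\in[1,\infty]$, and consider the stationary Metropolis chain under Assumption 2. There are constants $c,C,t_0$, independent of the law of $\Delta$, such that the following hold for $t_0\le t\le n$.*

*(i) For each loss $f$, we have $Pf\le\mathcal L^{\sf wo}_{n,p}(f;Cr_n(t))$ with probability at least $1-e^{-t}$. Theorem 1 holds with $r_n$ in place of $\Gamma$.*

*(ii) There is a Lipschitz loss $f$ with values in $[0,1]$ such that, with probability greater than $e^{-t}$,*

$$\mathcal L^{\sf ro}_{n,p}(f;cr_n(t))\le\mathcal L^{\sf wo}_{n,p}(f;cr_n(t))<Pf-\frac1n.$$

*In particular, $\varrho^*_{n,p}(t)\asymp r_n(t)$. The same statements hold for independent samples with $\varphi\equiv1$.*

Formula (2) has a direct interpretation. The minimum is the fraction by which the chain can undersample a ball of radius $R$ with probability about $e^{-t}$. The factor $R^{1+d/p}$ is the cost of refilling that ball. The optimal radius is set by the worst scale.

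For comparison, the next bound holds under any dependence.

**Proposition 6.** *Under Assumption 2 alone, $\varrho^*_{n,p}(t)\ge c\,n^{-1/p-1/d}$ for all $t\ge1$.*

In the examples, write $\gamma_\alpha=\min\{\frac12,\frac{1+d/p}{(d-\alpha)_+}\}$.

**Example 1** (Bounded Steps). *Let $\Delta=\delta\in(0,1]$. The relaxation time has order $\delta^{-2}$, so the effective sample size is $m=n\delta^2$. For $t_0\le t\le m$,*

$$\varrho^*_{n,p}(t)\asymp\max\big\{(t/n)^{\gamma_0},\ (t/m)^{\gamma_2}\big\}.\tag{3}$$

*This has three consequences.*

*(a) The critical order rises. If $\delta\le(t/n)^{1/d}$, the second term dominates. Its exponent is $1/2$ exactly when $1/p\ge1/2-2/d$, which includes every order when $d\le4$.*

*(b) Slow mixing can be free. If $1/p\le1/2-2/d$ and $\delta\ge(t/n)^{1/d}$, the radius has order $(t/n)^{1/p+1/d}$, as for $n$ independent points. For fixed $t$, Proposition 6 shows that no sampling scheme with the same average marginal achieves a smaller order.*

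*(c) Thinning can cost a power. Take $d=4$, $p=\infty$, $\delta=n^{-1/4}$ and fixed $t$. The full trajectory needs a radius of order $m^{-1/2}$. If one state per relaxation time is retained, Proposition 6 forces a radius of at least $cm^{-1/4}$.*

**Example 2** (Heavy-Tailed Steps). *Let $\Pr(\Delta>y)=(\delta/y)^\alpha$ for $y\ge\delta$, where $\alpha\in(0,2)$ and $\delta\le1$. Then (3) holds with $m=n\delta^\alpha$ and $\gamma_\alpha$ in place of $\gamma_2$, with constants that also depend on $\alpha$. For small steps and $d>2+\alpha$, the critical order is $2d/(d-2-\alpha)$.*

**Remark 2.** *If $n\ge2$ and $1/p+1/d<1$, the joint law in Example 1 satisfies $T_p(\tau_n)$ for no finite $\tau_n$. This includes $p=2$ in every dimension $d\ge3$.*

## 6 Concluding Remarks

The radius that robust optimization needs is governed by the shift of the average marginal under conditioning. For Metropolis chains, this leads to an explicit formula at every order. Up to the order $2d/(d-2)$, the formula depends only on the effective sample size. Beyond it, the motion of the chain at small scales matters.

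The constants in Section 3 are universal. Those in Sections 4 and 5 depend on the dimension and the density bounds. Their sharp dependence on $d$, and the optimal radius for targets with unbounded support, remain open.

## References

[1] Y. An and R. Gao. Generalization bounds for (Wasserstein) robust optimization. *NeurIPS*, 2021.

[2] W. Azizian, F. Iutzeler and J. Malick. Exact generalization guarantees for (regularized) Wasserstein distributionally robust models. *NeurIPS*, 2023.

[3] D. Bakry, T. Coulhon, M. Ledoux and L. Saloff-Coste. Sobolev inequalities in disguise. *Indiana Univ. Math. J.*, 1995.

[4] J. Blanchet, Y. Kang and K. Murthy. Robust Wasserstein profile inference and applications to machine learning. *J. Appl. Probab.*, 2019.

[5] M. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.*, 1975.

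[6] L. C. Evans. *Partial Differential Equations*. AMS, second edition, 2010.

[7] L. Fang, J. Cheng, G. A. Hanasusanto and Y. Wang. Distributionally robust optimization via targeted integral probability metrics for general data processes. arXiv:2607.05731, 2026.

[8] R. Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: breaking the curse of dimensionality. *Oper. Res.*, 2023.

[9] R. Gao and A. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.*, 2023.

[10] S. Goel, R. Montenegro and P. Tetali. Mixing time bounds via the spectral profile. *Electron. J. Probab.*, 2006.

[11] A. Guillin, C. Léonard, L. Wu and N. Yao. Transportation-information inequalities for Markov processes. *Probab. Theory Related Fields*, 2009.

[12] M. Z. Guo, G. Papanicolaou and S. R. S. Varadhan. Nonlinear diffusion limit for a system with nearest neighbor interactions. *Comm. Math. Phys.*, 1988.

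[13] M. Huesmann, F. Mattesini and D. Trevisan. Wasserstein asymptotics for the empirical measure of fractional Brownian motion on a flat torus. *Stochastic Process. Appl.*, 2023.

[14] T. Le and J. Malick. Universal generalization guarantees for Wasserstein distributionally robust models. arXiv:2402.11981, 2024.

[15] M. Ledoux. On optimal matching of Gaussian samples. *Zap. Nauchn. Sem. POMI*, 2017.

[16] M. Li, T. Sutter and D. Kuhn. Distributionally robust optimization with Markovian data. *ICML*, 2021.

[17] P. Mohajerin Esfahani and D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. *Math. Program.*, 2018.

[18] K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.*, 1996.

[19] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.*, 2018.

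[20] F.-Y. Wang and J.-X. Zhu. Limit theorems in Wasserstein distance for empirical measures of diffusion processes on Riemannian manifolds. *Ann. Inst. H. Poincaré Probab. Statist.*, 2023.

[21] H. Xu and S. Mannor. Robustness and generalization. *Mach. Learn.*, 2012.

[22] C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

# Supplementary Material

## A Auxiliary Results

For $p<\infty$ and $\lambda>0$, set

$$f^{[\lambda]}(x)=\sup_{y\in\mathscr X}\{f(y)-\lambda\|x-y\|^p\}.$$

This function is lower semicontinuous, dominates $f$, and is nonincreasing in $\lambda$. We use the following standard facts; see [22, 6] for the first four.

- **Kantorovich duality.** For $p<\infty$, $\mathcal W_p(Q,P)^p=\sup_f(Pf-Qf^{[1]})$ over bounded Lipschitz $f$.
- **Strassen's theorem.** If $Q(F)\le P(F^r)$ for every closed $F$, where $F^r$ is the closed $r$-neighborhood, then $\mathcal W_\infty(Q,P)\le r$.
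- **Hopf–Lax formula.** For $1<p<\infty$ and bounded Lipschitz $f$ on Euclidean $\mathbb R^d$, the function $f_\tau(x)=\inf_y\{f(y)+|x-y|^p/(p\tau^{p-1})\}$ is jointly Lipschitz, with $f_0=f$. It satisfies $\partial_\tau f_\tau=-|\nabla f_\tau|^q/q$ almost everywhere.
- **Sobolev–Poincaré inequality.** Since $s'\le2$ and $1/s'\ge1/q-1/d$, Assumption 2 gives, for Lipschitz $g$,
$$\inf_{z\in\mathbb R}\|g-z\|_{s'}\le C\|\nabla g\|_q.\tag{4}$$
- **Entropy inequalities.** We have $\int(\sqrt{d\nu}-\sqrt{d\mu})^2\le H(\nu|\mu)\le\chi^2(\nu|\mu)$. For bounded $Y$ and every event $G$,
$$\mathbb E_\nu Y\le H(\nu|\mu)+\log\mathbb E_\mu e^Y,\qquad \nu(G)\log\frac1{\mu(G)}\le H(\nu|\mu)+\log2.\tag{5}$$

The next lemma is known [9]. We include a proof because our losses need not be continuous.

**Lemma 1.** *For $p<\infty$ and $\varrho>0$,*

$$\mathcal L^{\sf wo}_{n,p}(f;\varrho)=\inf_{\lambda>0}\{\lambda\varrho^p+P_nf^{[\lambda]}\}.$$

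*For every $p$, if $f$ has oscillation at most $M$, then $\mathcal L^{\sf ro}_{n,p}\le\mathcal L^{\sf wo}_{n,p}\le\mathcal L^{\sf ro}_{n,p}+M/n$.*

*Proof.* Integrating $f(y)\le f^{[\lambda]}(x)+\lambda\|x-y\|^p$ gives "$\le$" in the first claim. Let $V(b)$ be the supremum of the expected loss over finitely supported transport plans from $P_n$ with $p$-th power cost at most $b$. Then $V$ is concave and nondecreasing, and $V(\varrho^p)\le\mathcal L^{\sf wo}_{n,p}(f;\varrho)$.

We may assume that $V(\varrho^p)$ is finite, and take a supergradient $\lambda_*\ge0$ there. The inequality $V(b)\le V(\varrho^p)+\lambda_*(b-\varrho^p)$ gives $P_nf^{[\lambda]}\le V(\varrho^p)-\lambda_*\varrho^p$ for all $\lambda>\lambda_*$. Letting $\lambda\downarrow\lambda_*$ proves the first claim and shows that $V(\varrho^p)=\mathcal L^{\sf wo}_{n,p}(f;\varrho)$.

On a fixed finite set of destinations, the best plan solves a linear program with $n$ mass constraints and one cost constraint. A basic optimal solution splits at most one sample point. Sending that point entirely to its nearest destination is feasible for (RO) and loses at most $M/n$. For $p=\infty$, (RO) and (WO) coincide. $\square$

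Let $B_\ell$ be the closed ball of radius $\ell$ about the center $x_0$ of the cube. Define the tent function $\psi_\ell(x)=(1-\|x-x_0\|/\ell)_+$.

**Lemma 2.** *For $\varrho<\ell$,*

$$\mathcal L^{\sf wo}_{n,p}(\psi_\ell;\varrho)\le P_n\psi_\ell+\frac\varrho\ell P_n(B_{2\ell})^{1/q}+\Big(\frac\varrho\ell\Big)^p.$$

*The middle term is read as zero if $P_n(B_{2\ell})=0$, and the last is zero if $p=\infty$.*

*Proof.* We have

$$\psi_\ell(y)-\psi_\ell(x)\le\frac{\|x-y\|}{\ell}\mathbf 1\{x\in B_{2\ell}\}+\mathbf 1\{\|x-y\|>\ell\}.$$

Integrate over a feasible coupling, and apply the Hölder and Markov inequalities. $\square$

## B Proofs for Section 3

### B.1 Proof of Proposition 1

Write $\varepsilon=e^{-t}$ and $\varrho=(1+\eta)r$.

First let $p=\infty$. Put $g(x)=\sup\{f(y):y\in\mathscr X,\ \|y-x\|<\varrho\}$, which is lower semicontinuous. The failure event is contained in $A=\{P_ng<Pf\}$. If $\mu(A)\ge\varepsilon$, there is a coupling of $P^A$ and $P$ at distance less than $\varrho$. It gives $Pf\le P^Ag<Pf$, a contradiction.

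Now let $p<\infty$ and $b=r^p$. By Lemma 1, we must show that $P_nf^{[\lambda]}+\lambda\varrho^p\ge Pf$ for all $\lambda>0$ outside a small event.

*One multiplier.* For each fixed $\lambda>0$,

$$\mu\{P_nf^{[\lambda]}+\lambda b<Pf\}\le\varepsilon.\tag{6}$$

Otherwise this event $A$ has $\mathcal W_p(P^A,P)^p\le b$, which gives the contradiction $Pf\le P^Af^{[\lambda]}+\lambda b<Pf$.

*Small multipliers.* The events $A_\lambda=\{P_nf^{[\lambda]}<Pf\}$ increase with $\lambda$. Set

$$\lambda_0=\inf\{\lambda>0:\mu(A_\lambda)\ge\varepsilon\}\in[0,\infty].$$

Their union over $\lambda<\lambda_0$ has probability at most $\varepsilon$. This handles all $\lambda<\lambda_0$, so we may assume $\lambda_0<\infty$.

*Large multipliers.* Fix $\lambda>\lambda_0$ and put $\lambda'=2^{p-1}\lambda$. The triangle inequality and convexity give

$$f^{[\lambda']}(x)\le f^{[\lambda]}(x')+\lambda'\|x-x'\|^p.$$

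Integrating over an optimal coupling of $P$ and $P^{A_\lambda}$ yields $Pf^{[\lambda']}\le Pf+\lambda'b$. Thus the nonnegative variable $P_n(f^{[\lambda']}-f)$ has mean at most $\lambda'b$. By Markov's inequality and (6) at $\lambda'$, with probability at least $1-2\varepsilon$,

$$P_nf\ge Pf-\lambda'b(1+1/\varepsilon)\ge Pf-2^pe^t\lambda b.$$

Let $\lambda\downarrow\lambda_0$ and put $\lambda_1=2^pe^t\lambda_0$. With probability at least $1-2\varepsilon$, we have $P_nf+\lambda_1b\ge Pf$. Since $f^{[\lambda]}\ge f$, this handles every $\lambda\ge\lambda_1$. It also completes the proof if $\lambda_0=0$.

*Intermediate multipliers.* Apply (6) at the points $\lambda_0(1+\eta)^{pj}$ for

$$1\le j\le J:=\Big\lceil\frac{\log2+t/p}{\log(1+\eta)}\Big\rceil.$$

For every $\lambda\in[\lambda_0,\lambda_1)$, one of these points $\bar\lambda$ lies in $[\lambda,(1+\eta)^p\lambda]$. Outside an event of probability $J\varepsilon$,

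$$P_nf^{[\lambda]}+\lambda\varrho^p\ge P_nf^{[\bar\lambda]}+\bar\lambda b\ge Pf.$$

The total failure probability is at most $(J+3)\varepsilon$, as claimed. For the last assertion, take $\eta=1$, replace $t$ by $4t$, and use $5+6t\le e^{3t}$ for $t\ge1$. $\square$

### B.2 Proof of Proposition 2

Fix a bounded Lipschitz $f$ and put $Z=Pf-P_nf^{[1]}$. By Lemma 1, $Z>\varrho^p$ implies $\mathcal L^{\sf wo}_{n,p}(f;\varrho)<Pf$. Hence $\mu\{Z>\varrho^*_{n,p}(y)^p\}\le e^{-y}$ for every $y>0$.

If $\mu(A)\ge e^{-t}$, then $\mathbb E[Z\mid A]$ is at most the mean of the upper $e^{-t}$ fraction of the distribution of $Z$. Therefore

$$Pf-P^Af^{[1]}\le e^t\int_0^{e^{-t}}\varrho^*_{n,p}(\log(1/a))^p\,da=\int_0^\infty\varrho^*_{n,p}(t+y)^pe^{-y}\,dy.$$

Take the supremum over $f$ and $A$, and apply Kantorovich duality. $\square$

## C Proofs for Section 4

### C.1 Proof of Proposition 3

Let $\nu=\mu(\cdot\mid A)$, so that $H(\nu|\mu)\le t$, and let $\Pi(dx,dy)=P(dx)K(x,dy)$. Under $\nu$, let $X_i$ have density $u_i$ with respect to $P$, and let $(X_i,X_{i+1})$ have density $w_i$ with respect to $\Pi$. The chain rule and convexity of relative entropy give

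$$t\ge\sum_{i<n}H\big(w_i\Pi\,\big|\,u_i(x)\Pi\big)\ge\sum_{i<n}\int\big(\sqrt{w_i(x,y)}-\sqrt{u_i(x)}\big)^2d\Pi.$$

The time-reversed chain is also Markov, so the same bound holds with $u_{i+1}(y)$ in place of $u_i(x)$. By the triangle inequality,

$$\sum_{i<n}\int\big(\sqrt{u_i(x)}-\sqrt{u_{i+1}(y)}\big)^2d\Pi\le4t.$$

Add the term $i=n$ with $u_{n+1}:=u_1$. It is at most $2$. The claim follows because $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is jointly convex and $u=\frac1n\sum_iu_i$. $\square$

### C.2 Proof of Proposition 4

Put $\varepsilon=t/n$ and $v_0=\Gamma(t)^s>0$. Since $P\Phi(u-1)\le2$, we may assume $v_0<1/2$.

For $v_0<v\le1/2$, the minimum in (1) must equal its second argument. This gives $\Lambda(v)\ge(\varepsilon/v_0)(v_0/v)^{1-2/s}$. By monotonicity, $\Lambda(v)\ge\varepsilon/v_0$ for $v\le v_0$. Thus every bounded $g\ge0$ with $P(g>0)\le1/2$ satisfies

$$\|g\|_2^2\le v_0\max\Big\{1,\frac{P(g>0)}{v_0}\Big\}^{1-2/s}\frac{\mathcal D(g)}\varepsilon.\tag{7}$$

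Let $w=\sqrt u$ have median $\bar w$, and let $g$ be $(w-\bar w)_+$ or $(\bar w-w)_+$. Then $\mathcal D(g)\le6\varepsilon$. For $k\in\mathbb Z$, define

$$g_k=(g-2^k)_+\wedge2^k,\qquad b_k=2^{ks}P(g>2^k)/v_0.$$

Since $\sum_k|g_k(x)-g_k(y)|=|g(x)-g(y)|$, we have $\sum_k\mathcal D(g_k)\le6\varepsilon$. Also $\|g_k\|_2^2\ge4^kP(g>2^{k+1})$. Applying (7) to $g_k$ gives

$$b_{k+1}\le2^s\max\{2^{ks},b_k\}^{1-2/s}\,\mathcal D(g_k)/\varepsilon.$$

The sum $S=\sum_{k\le0}b_k$ is finite. Summing over $k\le-1$ gives $S\le6\cdot2^s\max\{1,S\}^{1-2/s}$, so $S\le C$. Consequently

$$P[(g\wedge1)^s]\le Cv_0,\qquad P(g>1)\le Cv_0.$$

Applying (7) to $(g-1)_+$ now gives $P[(g-1)_+^2]\le Cv_0$. With $\omega(z)=\min\{|z|^s,z^2\}$, the two choices of $g$ yield $P\omega(w-\bar w)\le Cv_0$.

It remains to replace $\bar w$ by $1$. Inequality (7) gives $\|g\|_2^2\le6v_0^{2/s}$. Since $\|w\|_2=1$,

$$|\bar w-1|\le\|w-\bar w\|_2\le Cv_0^{1/s}.$$

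Using $\omega(a+b)\le2^s(\omega(a)+\omega(b))$, we obtain $P\omega(w-1)\le Cv_0$. Finally, $\Phi(w^2-1)\le3^s\omega(w-1)$, as one checks separately for $w\le2$ and $w>2$. $\square$

### C.3 Proof of Proposition 5

We may use the Euclidean norm. We may also assume $p\ge2$, since for smaller $p$ we have $\mathcal W_p\le\mathcal W_2$ with the same $s$. Put $J=P\Phi(u-1)$. The cases $J=0$ and $J\ge1$ are immediate, so let $0<J<1$.

*Spreading the peaks.* Divide the cube into equal cells with side length between $J^{1/d}$ and $2J^{1/d}$. Let $h=(u-2)_+$, and let $\bar h$ be its $P$-average on each cell. Since $Ph\le J$ and each cell has mass at least $J/\beta$, we have $\bar h\le\beta$. Set $\tilde u=(u\wedge2)+\bar h$ and $Q=\tilde uP$. Moving mass within cells gives

$$\mathcal W_p(uP,Q)\le CJ^{1/d+1/p}\le CJ^{1/s}.$$

Moreover,

$$\sigma:=\|\tilde u-1\|_s\le\|(u\wedge2)-1\|_s+\|\bar h\|_s\le CJ^{1/s}.$$

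It suffices to prove $\mathcal W_p(Q,P)\le C\sigma$, and we may assume $\sigma>0$.

*Finite $p$.* We follow the interpolation argument of [15]. By (4) and Hölder's inequality, $|Qg-Pg|\le a\|\nabla g\|_q$ with $a=C\sigma$. Let $\chi(\tau)=1-(1-\tau)^p$ and $Q_\tau=(1-\chi)P+\chi Q$. For the Hopf–Lax evolution of a bounded Lipschitz $f$, and almost every $\tau\in(0,1)$,

$$\frac{d}{d\tau}Q_\tau f_\tau\le a\chi'\|\nabla f_\tau\|_q-\frac{1-\chi}q\|\nabla f_\tau\|_q^q\le\frac{(a\chi')^p}{p(1-\chi)^{p-1}}=\frac{(pa)^p}p.$$

The second step is Young's inequality. Integration and Kantorovich duality give $\mathcal W_p(Q,P)\le pa$.

*The case $p=\infty$.* Here $s=\max\{2,d\}$. Let $r=C_0\sigma$ with $C_0$ large. For a nonempty closed $F\subset\mathscr X$, put $a=P(F)$ and $b=1-P(F^r)$. We must show $Q(F)\le1-b$, so assume $b>0$. Hölder's inequality on $F$ and its complement gives

$$Q(F)\le a+\sigma\min\{a,1-a\}^{1/s'}.\tag{8}$$

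Some point of the cube has distance greater than $r$ from $F$. Thus $r\le\sqrt d$ and $1-a\ge cr^d\ge c'r^s$. For large $C_0$, (8) gives $Q(F)\le a+(1-a)/2$. This settles the case $b\le(1-a)/2$.

Otherwise, apply (4) with $q=1$ to $(1-\operatorname{dist}(\cdot,F)/r)_+$. We obtain

$$P(F^r)-a\ge cr\min\{a,b\}^{1/s'}\ge\tfrac c2r\min\{a,1-a\}^{1/s'}.$$

For large $C_0$, this and (8) give $Q(F)\le P(F^r)$. Strassen's theorem completes the proof. $\square$

## D Proofs for Section 5

We repeatedly use $\Gamma(kt)\le\sqrt k\,\Gamma(t)$ and $r_n(kt)\le\sqrt k\,r_n(t)$ for $k\ge1$.

### D.1 Proof of Theorem 1

If $t\ge1$ and $\mu(A)\ge e^{-t}$, then $u=dP^A/dP\le e^t$. Propositions 3 and 4 give

$$P\Phi(u-1)\le C\Gamma(t)^s.\tag{9}$$

Proposition 5 then gives $\Psi(t)\le C\Gamma(t)$, and Proposition 1 proves the first assertion.

For the second, take a union bound over a $1/n$-cover of $\Theta$. Both $Pf_\theta$ and $\mathcal L^{\sf wo}_{n,p}(f_\theta;\varrho_n)$ are $\kappa$-Lipschitz in $\theta$. Lemma 1 transfers the bound to (RO). $\square$

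### D.2 Proof of Theorem 2

**Lemma 3.** *The Metropolis chain satisfies, for $v\le1/2$ and $\ell\le1$,*

$$\Lambda(v)\ge c\,\varphi(v^{1/d}),\qquad\mathcal D(\psi_\ell)\le C\ell^d\varphi(\ell).$$

*Proof.* We have $\mathcal D=\mathbb E[\mathcal D_\Delta]$, where $\mathcal D_0=0$ and

$$\mathcal D_\delta(g)=\frac1{|B_1|\delta^d}\iint_{\|x-y\|\le\delta}(g(x)-g(y))^2\,(\pi(x)\wedge\pi(y))\,dx\,dy.$$

Let $g\ge0$ be bounded with $P(g>0)\le v$, and first take $0<\delta\le1$. Put $h_0=\max\{\delta,(2\beta v)^{1/d}\}$. Divide the cube into cells of side $h=1/\max\{1,\lfloor1/h_0\rfloor\}$, so that $\delta\le h\le2h_0$.

In each cell $I$, the function $g$ vanishes on a fraction at least $1/(2\beta)$ of the volume. If $h_0<1$, this follows from $|I|\ge2\beta v$. Otherwise there is one cell, and it follows from $P(g=0)\ge1/2$. Hence

$$\int_Ig^2\,dx\le2\beta h^{-d}\iint_{I\times I}(g(x)-g(y))^2\,dx\,dy.$$

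Let $k=\lceil\operatorname{diam}(I)/\delta\rceil\le Ch/\delta$, and put $z_j=x+j(y-x)/k$. Each map $(x,y)\mapsto(z_j,z_{j+1})$ has Jacobian $k^{-d}$. Cauchy–Schwarz and a change of variables give

$$\iint_{I\times I}(g(x)-g(y))^2\,dx\,dy\le k^{d+2}\iint_{I\times I,\ \|z-z'\|\le\delta}(g(z)-g(z'))^2\,dz\,dz'.$$

Summing over the cells yields

$$\|g\|_2^2\le C(h/\delta)^2\mathcal D_\delta(g)\le C\max\{1,v^{2/d}/\delta^2\}\,\mathcal D_\delta(g).$$

For $\delta>1$, use $\mathcal D_\delta\ge\delta^{-d}\mathcal D_1$. Averaging over $\Delta$ proves the first bound.

For the second, reversibility gives

$$\mathcal D(\psi_\ell)\le2\,\mathbb E\big[\mathbf 1\{X_1\in B_\ell\}(1\wedge\|X_2-X_1\|/\ell)^2\big].$$

Given $X_1$ and $\Delta$, the move has length at most $\Delta$, and the proposal lands in the cube with probability at most $C(1\vee\Delta)^{-d}$. The bound follows. $\square$

For independent samples, $\mathcal D(g)=2\operatorname{Var}_P(g)$, so Lemma 3 holds with $\varphi\equiv1$. The rest of the proof uses only this lemma, reversibility, and three properties of $\varphi$: it is at most one, it is nonincreasing, and $R^2\varphi(R)$ is nondecreasing.

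**Upper bound.** By Lemma 3,

$$\Gamma(t)\le C\sup_{0<R\le1}R^{d/s}\min\Big\{1,\sqrt{\frac t{nR^d\varphi(R)}}\Big\}.$$

If $1/p+1/d\le1/2$, the supremum is $r_n(t)$. Otherwise $s=2$, and the expression is nondecreasing in $R$. Its value at $R=1$ is at most $r_n(t)$. In both cases,

$$\Gamma(t)\le Cr_n(t)\quad\text{for all }t>0.\tag{10}$$

Theorem 1 now proves (i).

**Lower bound.** Fix $1\le t\le n$. Choose $R\in(0,1]$ such that

$$R^{1+d/p}\zeta\ge\tfrac12r_n(t),\qquad\text{where }\ \zeta=\min\Big\{1,\sqrt{\frac t{nR^d\varphi(R)}}\Big\}.$$

Take $c_0\le1$ such that $B_{c_0}$ lies in the cube and has mass at most $1/4$. Put

$$\ell=c_0R,\qquad f=\psi_\ell,\qquad h=\zeta R^d,\qquad Z=Pf-P_nf.$$

Then $\|f\|_2^2\ge cR^d$, $(Pf)^2\le\|f\|_2^2/4$ and $\mathcal D(f)\le CR^d\varphi(R)$.

*Step 1: a chain that undersamples the ball.* Let $w=1-\zeta f/2\in[1/2,1]$, and define

$$K^w(x,dy)=\frac{w(y)K(x,dy)}{Kw(x)},\qquad Q=\frac{w\,Kw}{z}\,P,\qquad z=\mathbb E[w(X_1)w(X_2)].$$

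We have $z\ge1-\zeta Pf\ge3/4$, so $dQ/dP\le4/3$. Since $K$ is reversible for $P$, the kernel $K^w$ is reversible for $Q$. Let $\nu$ be the law of $n$ states of this stationary chain. The $\chi^2$ bound on entropy gives

$$H\big(K^w(x,\cdot)\,\big|\,K(x,\cdot)\big)\le4\int(w(y)-w(x))^2K(x,dy).$$

By the chain rule,

$$H(\nu|\mu)\le\log\tfrac43+Cn\zeta^2\mathcal D(f)\le Ct.\tag{11}$$

Since $Kw\le1$, we have $Qf\le(Pf-\zeta\|f\|_2^2/2)/(1-\zeta Pf)$. Therefore

$$\mathbb E_\nu Z=Pf-Qf\ge\zeta\big(\|f\|_2^2/2-(Pf)^2\big)\ge c_1h.\tag{12}$$

*Step 2: the deficit has positive probability under $\nu$.* Let $y\ge1$ and $\mu(A)\ge e^{-yt}$, and put $u=dP^A/dP$. Using (9), (10) and $d/s\le1+d/p$,

$$\mathbb E_\mu[Z\mid A]\le\|f\|_{s'}\|(1-u)_+\|_s\le CR^{d-d/s}\sqrt y\,r_n(t)\le C_2\sqrt y\,h.$$

Hence the event $\{Z>C_2\sqrt y\,h\}$ has probability less than $e^{-yt}$. For $Y=Z_+^2/(C_2h)^2$, integration of this tail gives

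$$\mathbb E_\mu e^{tY/2}\le e^{t/2}+e^{-t/2}\le e^t.$$

By (5) and (11), $\mathbb E_\nu Z_+^2\le Ch^2$. Together with (12) and Cauchy–Schwarz, this gives $\nu\{Z>c_1h/2\}\ge2c_3$ for a constant $c_3>0$.

Also $\mathbb E_\nu P_n(B_{2\ell})=Q(B_{2\ell})\le CR^d$. By Markov's inequality, for a large constant $C_4$, the event

$$G=\{Z>c_1h/2,\ \ P_n(B_{2\ell})\le C_4R^d\}$$

has $\nu(G)\ge c_3$. By (5) and (11), $\mu(G)>e^{-C_5t}$ for some $C_5\ge1$.

*Step 3: a small radius cannot repair the deficit.* Let $\varrho=c_6\zeta R^{1+d/p}$ with $c_6<c_0$. On $G$, each of the last two terms in Lemma 2 is at most $Cc_6h$. For small enough $c_6$,

$$\mathcal L^{\sf wo}_{n,p}(f;\varrho)<Pf-c_1h/4\quad\text{on }G.\tag{13}$$

Evaluating (2) at $(t/n)^{1/d}$ gives $r_n(t)\ge(t/n)^{1/d+1/p}$. Our choice of $R$ therefore has $R^d\ge ct/n$, and so

$$h=\min\Big\{R^d,\sqrt{\frac{tR^d}{n\varphi(R)}}\Big\}\ge\frac{ct}n.$$

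The deficit in (13) exceeds $1/n$ once $t$ exceeds a constant. Finally, $\varrho\ge c_6r_n(t)/2$. Apply the argument with $t/C_5$ in place of $t$, and use $r_n(t/C_5)\ge r_n(t)/\sqrt{C_5}$. This proves (ii) for a large enough $t_0$. $\square$

### D.3 Proof of Proposition 6

Choose $\ell=cn^{-1/d}$ such that $B_{2\ell}$ lies in the cube and $nP(B_{2\ell})\le1/2$. With probability at least $1/2>e^{-t}$, this ball contains no sample point. On that event, Lemma 2 gives $\mathcal L^{\sf wo}_{n,p}(\psi_\ell;\varrho)\le(\varrho/\ell)^p$ for $\varrho<\ell$. Since $P\psi_\ell\ge c\ell^d$, the bound fails at $\varrho=c'\ell^{1+d/p}$ for a small constant $c'$. $\square$

### D.4 Proofs for the Examples and Remark 2

For $a>0$, $b\in\mathbb R$ and $0<\varepsilon\le1$,

$$\sup_{0<R\le1}R^a\min\{1,\sqrt{\varepsilon R^{-b}}\}=\varepsilon^{\min\{1/2,\ a/b_+\}}.\tag{14}$$

The supremum is attained at $R=1$ if $b\le2a$, and at $R=\varepsilon^{1/b}$ otherwise.

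In Example 1, $1/\varphi(R)=\max\{1,R^2/\delta^2\}$. Apply (14) with $a=1+d/p$, first to $(\varepsilon,b)=(t/n,d)$ and then to $(t/m,d-2)$. This proves (3). Consequences (a) and (b) follow because $\delta\le(t/n)^{1/d}$ is equivalent to $t/m\ge(t/n)^{1-2/d}$.

In Example 2, integrating the tail of $\Delta$ gives $\varphi(R)\le C\min\{1,(\delta/R)^\alpha\}$. The event $R\vee\delta<\Delta\le2(R\vee\delta)$ gives the matching lower bound. Now use (14) with $b=d$ and $b=d-\alpha$.

For Remark 2, constants may depend on the chain. Let $D=\{X_1=X_2\}$ and $a=\mu(D)$. Rejections at the boundary give $0<a<1$. The law $\nu=(1-\varepsilon)\mu+\varepsilon\mu(\cdot\mid D)$ satisfies $H(\nu|\mu)\le\varepsilon^2(1-a)/a$.

Any transport from $\mu$ to $\nu$ moves mass at least $\varepsilon(1-a)$ into $D$. Since $\mu\{0<\|X_1-X_2\|\le r\}\le Cr^d$, at least half of this mass travels a distance $c\varepsilon^{1/d}$ or more. Hence

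$$\frac{\mathcal W_p(\nu,\mu)^2}{H(\nu|\mu)}\ge c\,\varepsilon^{2(1/p+1/d-1)},$$

which tends to infinity as $\varepsilon\downarrow0$ when $1/p+1/d<1$. $\square$
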